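\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\cX{\mathcal X}
\def\cH{\mathcal H}
\def\sign{\mathrm{sign}}

\begin{document}
\title{Exponential Inequalities for U-Statistics\\ under Strong Mixing Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the exponential inequalities of Hoeffding and of Arcones and Gin\'e to geometrically $\alpha$-mixing time series. The result covers every order, every level of degeneracy, and every bounded kernel that is semialgebraic or, more generally, definable in an o-minimal structure. The kernel may be discontinuous, the distribution of the data is arbitrary, and no $\beta$-, $\phi$- or conditional mixing is assumed. The exponent has the same order as under independence until the deviation is within a logarithmic factor of its maximum. For general bounded kernels such a result is false: the variance need not even tend to zero. The main tool is a covariance inequality for products of arbitrarily many kernel values, which we derive from the strong Erd\H{o}s--Hajnal property. We give applications to high dimensional rank correlations and to U-processes.
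\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_T$ be random variables with a common law $\mu$ on a measurable space $\cX$, and let $h:\cX^r\to[-M,M]$ be symmetric. The U-statistic with kernel $h$ and its target are
\[
U_r(h):=\binom Tr^{-1}\sum_{1\le t_1<\cdots<t_r\le T}h(X_{t_1},\ldots,X_{t_r}),\qquad \theta(h):=\int h\,d\mu^r .
\]
The projections of Hoeffding \cite{H48} are
$h_k(x_1,\ldots,x_k):=(\delta_{x_1}-\mu)\times\cdots\times(\delta_{x_k}-\mu)\times\mu^{r-k}(h)$. Put
\[
R_k(h):=\sum_{j=k}^r\binom rj U_j(h_j),\qquad k=1,\ldots,r.
\]
Thus $R_1=U_r(h)-\theta(h)$, and $R_2$ is the error of the linear approximation. If the kernel is degenerate, with $h_1=\cdots=h_{k-1}=0$, then $U_r(h)-\theta(h)=R_k$. For independent data these quantities are well understood.

\begin{proposition}[Hoeffding \cite{H63}; Arcones and Gin\'e \cite{AG}]\label{prop:iid}
If $X_1,\ldots,X_T$ are independent, then $\P(|R_k|\ge Mx^k)\le C\exp(-cTx^2)$ for $0<x\le1$, where $C,c>0$ depend only on $r$.
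\end{proposition}

For a time series, one would like such a bound under $\alpha$-mixing, the weakest of the classical mixing conditions \cite{Bradley}. For sample means this was achieved by Merlev\`ede, Peligrad and Rio \cite{MPR}. However, $\alpha$-mixing only controls a function of the past multiplied by a function of the future, and a kernel is not such a product. Earlier work avoids this difficulty in two ways.
\begin{itemize}
\item One can assume more about the dependence. Han \cite{Han} treats all bounded kernels under conditional mixing, at the level $k=1$. Duchemin, De Castro and Lacour \cite{DDL} treat degenerate kernels of order two for uniformly ergodic Markov chains with a dominated transition kernel.
\item One can expand the kernel into products. Borisov and Volodko \cite{BV} use orthogonal series under $\phi$-mixing, and Shen, Han and Witten \cite{SHW} use Fourier integrals under $\alpha$-mixing. Discontinuous kernels are usually reached by approximation, under conditions that keep the data away from the discontinuities. See \cite{SHW19}, and the variation condition in the limit theory of \cite{DW}.
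\end{itemize}
The two results closest to ours are the following.

\begin{proposition}[Han \cite{Han}]\label{prop:han}
Let the series be strictly stationary and geometrically $\alpha$-mixing, with $\beta(n)\lesssim 1/n$. Suppose that, given any $r-1$ or fewer observations, the later observations are almost surely geometrically $\alpha$-mixing, with uniform constants. Then, for large $T$ and all $x\ge0$,
\[
\P\Big(|R_1|\ge \frac{CM}{\sqrt T}+x\Big)\le2\exp\Big(-\frac{cTx^2}{M^2+Mx(\log T)(\log\log4T)}\Big).
\]
\end{proposition}

\begin{proposition}[Shen, Han and Witten \cite{SHW}]\label{prop:shw}
Let the series be $\R^d$-valued, stationary and geometrically $\alpha$-mixing. Let $h$ be continuous and integrable, with $\int|\hat h(u)|\|u\|^qdu<\infty$ for some $q\ge1$. Then the V-statistic $V_k:=T^{-k}\sum_{t_1,\ldots,t_k}h_k(X_{t_1},\ldots,X_{t_k})$ satisfies
\[
\P\big(|V_k|\ge\|\hat h\|_{L^1}\,x^k\big)\le6\exp\Big(-\frac{cTx^2}{1+x\log^2T}\Big),\qquad x>0.
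\]
\end{proposition}

The statistics that motivated \cite{Han}, Kendall's tau and Spearman's rho, have discontinuous kernels. So do Hoeffding's $D$, the correlation integral and simplicial depth, and the first of these is degenerate under the null hypothesis. This paper asks whether such statistics need any assumption beyond the one used for sample means.

We prove that they do not. Under geometric $\alpha$-mixing alone, Proposition \ref{prop:iid} holds, with a logarithmic term in the denominator, for every bounded kernel that can be written with finitely many arithmetic operations, comparisons, exponentials and logarithms (Theorem \ref{thm:main} and Corollary \ref{cor:def}). The constants do not depend on the distribution, which may have atoms or be singular. The same theorem covers the kernels of Proposition \ref{prop:shw}, with a smaller logarithmic factor. Some restriction on the kernel is unavoidable: we exhibit a reversible Markov chain with a spectral gap and a bounded kernel whose U-statistic has variance at least $1/18$ for every $T$.

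The proof rests on a fact from combinatorial geometry. For any product measure, a semialgebraic relation or its complement contains a large rectangle \cite{APPRS,Basu,CS}. We show that this forces products of kernel values to obey a covariance inequality, much as if the kernel were itself a product.

\subsection{Notation}
Throughout, $T\ge\max(r,2)$ and $[T]=\{1,\ldots,T\}$. For $J\subset[T]$, $X_J$ lists the $X_t$, $t\in J$, in time order. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\sign(0)=0$. Unless stated otherwise, $C,c>0$ depend only on $r$ and on the constants $\gamma_1,\gamma_2,K,\kappa$ introduced below, and may change from line to line. We write $a\lesssim b$ for $a\le Cb$.

\section{Main results}

For random elements $\xi$ and $\eta$, let
\[
\alpha(\xi,\eta):=\sup_{A,B}|\P(\xi\in A,\eta\in B)-\P(\xi\in A)\P(\eta\in B)|.
\]
The mixing coefficients of the series are $\alpha(n):=\max_j\alpha\big((X_t)_{t\le j},(X_t)_{t\ge j+n}\big)$. The next definition isolates what the proof needs from a kernel.

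\begin{definition}\label{def:tame}
Let $K\ge1$ and $0<\kappa\le1$. A family $\cH$ of measurable functions from finite powers of $\cX$ to $[-1,1]$ is \emph{$(K,\kappa)$-tame} if the following holds for all $m\ge1$ and all $g_1,\ldots,g_m\in\cH$, repetitions allowed. Split the arguments of each $g_i$ into an initial and a final group, possibly empty, and substitute random vectors $\xi_i$ and $\eta_i$ for them. Whatever the joint law of $\xi=(\xi_i)_{i\le m}$ and $\eta=(\eta_i)_{i\le m}$,
\begin{equation}\label{eq:tame}
\Big|\E\prod_{i=1}^mg_i(\xi_i,\eta_i)-\E\prod_{i=1}^mg_i(\xi_i,\eta_i')\Big|\le K^m\alpha(\xi,\eta)^\kappa,
\end{equation}
where $\eta'$ is a copy of $\eta$ independent of $\xi$. A single function $g$ is tame if $\{g\}$ is.
\end{definition}

\subsection{Main theorem}

We make one assumption on the series and one on the kernel.
\begin{itemize}
\item {\bf Assumption (B1).} For some $\gamma_1,\gamma_2>0$, $\alpha(n)\le\gamma_1e^{-\gamma_2n}$ for all $n\ge1$.
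\item {\bf Assumption (B2).} The kernel $h$ is symmetric, $|h|\le M$, and $h/M$ is $(K,\kappa)$-tame.
\end{itemize}
Assumption (B2) does not refer to the data. Section \ref{sec:tame} verifies it for all the kernels mentioned above.

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_T$ be identically distributed, and assume {\rm(B1)} and {\rm(B2)}. There is $c>0$, depending only on $r,\gamma_1,\gamma_2,K,\kappa$, such that for all $x\ge0$,
\begin{equation}\label{eq:main1}
\P\big(|U_r(h)-\theta(h)|\ge x\big)\le2\exp\Big(-\frac{cTx^2}{M^2+Mx\log T}\Big),
\end{equation}
and, for $2\le k\le r$ and $0<x\le1$,
\begin{equation}\label{eq:main2}
\P\big(|R_k(h)|\ge Mx^k\big)\le2\exp\Big(-\frac{cTx^2}{1+x\log(e/x)\log T}\Big).
\end{equation}
\end{theorem}

\begin{remark}
Considering $x\le1/\log^2T$ and $x>1/\log^2T$ separately shows that the denominator in \eqref{eq:main2} is $\lesssim1+x(\log T)(\log\log4T)$. Hence the exponent has order $Tx^2$ for $x\lesssim1/\{(\log T)(\log\log4T)\}$. This order cannot be improved, as independent signs with $h=x_1\cdots x_k$ show. We make no claim that the logarithmic factors are optimal.
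\end{remark}

\begin{remark}
Integrating \eqref{eq:main2} gives $\E|R_2|\lesssim M/T$. In particular, the bias of $U_r(h)$ is $O(M/T)$.
\end{remark}

\begin{remark}\label{rem:V}
The underlying moment bound, Theorem \ref{thm:canon}, allows different marginal laws and a different kernel for each tuple. It therefore covers non-stationary series and bounded weights. It also covers $V_k$: repeat each observation $k$ times, and send $t_1\le\cdots\le t_k$ to the increasing tuple $(k(t_i-1)+i)_{i\le k}$.
\end{remark}

Compared with Proposition \ref{prop:han}, Theorem \ref{thm:main} drops both $\beta$-mixing and conditional mixing, removes the factor $\log\log4T$, and gives the faster rates that come with degeneracy. The price is (B2), which cannot be omitted (Proposition \ref{prop:counter}). Compared with Proposition \ref{prop:shw}, it needs no continuity and replaces $\log^2T$ by at most $(\log T)(\log\log4T)$. The result in \cite{SHW} also controls a running maximum over the sample size, which we do not consider.

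\subsection{Discussions on Assumption (B2)}\label{sec:tame}

Say that a measurable set $E\subset\mathcal Y\times\mathcal Z$ has the \emph{$\delta$-rectangle property} if, for all probability measures $\nu_1$ on $\mathcal Y$ and $\nu_2$ on $\mathcal Z$, there are measurable sets $A,B$ with $\nu_1(A),\nu_2(B)\ge\delta$ such that $A\times B$ lies in $E$ or in its complement. This is the strong Erd\H{o}s--Hajnal property, stated for measures.

\begin{theorem}\label{thm:rect}
Let $\cH$ be a family of functions with values in $[-1,1]$. Suppose that every level set $\{g>y\}$, $g\in\cH$, has the $\delta$-rectangle property for every split of the arguments. Then $\cH$ is $(16/\delta^2,\delta^2/4)$-tame.
\end{theorem}

Iterating the rectangle property is a known route to regularity lemmas \cite{FGLNP,CS}. What matters here is that the exponent in \eqref{eq:tame} does not depend on $m$. Discretizing each of the $m$ factors separately gives only $\alpha^{c/m}$.

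A set or function is called \emph{definable} if it is definable in a fixed o-minimal expansion of the real field \cite{vdD}. Semialgebraic functions are always definable. By Wilkie's theorem \cite{Wilkie}, one may include every function built from polynomials, $\exp$ and $\log$ by finitely many compositions, divisions, comparisons, and suprema over real variables. Theorem \ref{thm:rect} and Lemma \ref{lem:omin}(a), with the level $y$ as an extra coordinate, give the following.

\begin{corollary}\label{cor:def}
Every bounded symmetric definable kernel on $(\R^d)^r$ satisfies {\rm(B2)}, with constants depending only on the kernel.
\end{corollary}

For \emph{rank kernels}, which depend only on coordinatewise comparisons among their arguments, no outside result is needed. Let $a$ and $b$ be medians of two laws on $\R$. If $a<b$, then $y<z$ on all of $(-\infty,a]\times[b,\infty)$. Otherwise $y\ge z$ on all of $[a,\infty)\times(-\infty,b]$. Treating the comparisons one after another gives $\delta=2^{-dr^2}$.

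Smooth kernels are tame as well, in two cases with constants free of the dimension.

\begin{proposition}\label{prop:smooth}
A function $g$ with values in $[-1,1]$ is tame in each of the following cases.
\begin{itemize}
\item[\rm(a)] $g$ is the Fourier transform of a complex measure on $(\R^d)^r$ of total variation at most one. Then $(K,\kappa)=(16,1)$.
\item[\rm(b)] $g(x,y)=\langle u(x),v(y)\rangle$, where $u,v$ are measurable maps into the unit ball of a separable Hilbert space. Then $(K,\kappa)=(10,1)$.
\item[\rm(c)] $g$ is H\"older continuous on $([0,1]^d)^r$, with any positive exponent.
\end{itemize}
\end{proposition}

Finally, the conditional mixing assumption of \cite{Han} cannot simply be deleted. This remains so if the statistic is centered at its own mean.

\begin{proposition}\label{prop:counter}
There are a stationary reversible Markov chain on a Polish space, with $\alpha(n)\le2^{-n}$, and a symmetric Borel kernel $h$ of order two with values in $\{-1,0,1\}$, such that $\theta(h)=\E U_2(h)=0$ and $\mathrm{Var}\,U_2(h)\ge1/18$ for every $T\ge2$.
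\end{proposition}

\subsection{Applications to high-dimensional inference}

Let the $X_t$ be identically distributed in $\R^N$, where $N\ge2$ may grow with $T$. Fix a symmetric rank kernel $h$ on $(\R^2)^r$, $r\ge2$. Let $U^{ab}$, $\theta^{ab}$ and $R_2^{ab}$ be the quantities above, computed from coordinates $a$ and $b$.

\begin{corollary}\label{cor:hd}
Suppose that every bivariate subseries satisfies {\rm(B1)} with the same constants, and that $\log N\le T/\log^3T$. Then
\[
\max_{a\ne b}|U^{ab}-\theta^{ab}|=O_P\Big(\sqrt{\frac{\log N}T}\Big),\qquad
\max_{a\ne b}|R_2^{ab}|=O_P\Big(\frac{\log N}T\Big).
\]
\end{corollary}
\begin{proof}
Take $x=u\sqrt{\log N/T}$ with $u$ fixed. Then $x\log(e/x)\log T\to0$. By Theorem \ref{thm:main} and a union bound, for large $T$ the two maxima exceed $Mx$ and $Mx^2$, respectively, with probability at most $N^{2-cu^2/2}$ each.
\end{proof}

\begin{example}[Kendall's tau and Spearman's rho]
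The first bound gives the max-norm rate of \cite{Han} for these correlation matrices under $\alpha$-mixing alone. (Spearman's rho differs from a U-statistic by $O(1/T)$.) The second shows that the whole matrix is a sample mean up to an error $O_P(\log N/T)$.
\end{example}

\begin{example}[Consistent rank correlations]
Hoeffding's $D$, the Blum--Kiefer--Rosenblatt $R$ and the Bergsma--Dassios--Yanagimoto $\tau^*$ have $\theta=0$ and $h_1=0$ when the two coordinates are continuous and independent \cite{DHS}. Their maximum over all such pairs is therefore $O_P(\log N/T)$, the order known for independent samples. Dependence across time between the two coordinates is allowed.
\end{example}

The method also gives bounds that are uniform over a parametric family of kernels.

\begin{theorem}\label{thm:unif}
Let $(\vartheta,x)\mapsto h_\vartheta(x)$ be definable on $\Theta\times(\R^d)^r$, bounded by $M$ and symmetric in $x$. Let the $X_t$ be identically distributed and satisfy {\rm(B1)}. Then, for $1\le k\le r$ and $0<x\le1$,
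\[
\P\Big(\sup_{\vartheta\in\Theta}|R_k(h_\vartheta)|\ge Mx^k\Big)\le T^C\exp\Big(-\frac{cTx^2}{1+x\log(e/x)\log T}\Big),
\]
where $C,c$ depend only on the family and on $\gamma_1,\gamma_2$.
\end{theorem}

Thus the maximum rank correlation criterion and simplicial depth are uniformly within $O_P(\log T/T)$ of their linear parts. For independent data, bounds of this kind are the basis of the theory in \cite{Sherman}.

\section{Proofs}

We first bound each term of the Hoeffding decomposition, then combine the terms, and then prove Theorem \ref{thm:rect}. Auxiliary facts are collected in Appendix \ref{app:aux}.

\subsection{Bounding the canonical terms}

Here $X_t$ has an arbitrary law $\mu_t$. A function of $(x_t)_{t\in J}$ is \emph{canonical in $t$} if its integral against $\mu_t(dx_t)$ vanishes identically. It is \emph{canonical} if this holds for every $t\in J$.

\begin{theorem}[Canonical sums]\label{thm:canon}
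Assume {\rm(B1)}. Let $\{h_J:J\subset[T],|J|=r\}$ be a $(K,\kappa)$-tame family of canonical kernels, and put $F:=\sum_Jh_J(X_J)$. Let $p\ge4$ be an even integer, and let $G$ satisfy
\begin{equation}\label{eq:adm}
\sqrt{Tp}\le G\le T,\qquad p\Lambda\log T\le G,\qquad\text{where }\Lambda:=1+(r-1)\log(T/G).
\end{equation}
Then $\|F\|_p\le CG^r$.
\end{theorem}

The proof is by induction on $r$. Step I uses the lower orders to bound the part of $F$ that involves a given observation. Step II treats a series made of short independent blocks. Step III restricts $F$ to a Cantor-like set of times, and Step IV shows that on this set the $p$th moment is almost that of independent blocks. The use of a Cantor-like set comes from \cite{MPR}. Here the set is shifted at random and the terms are reweighted, as in decoupling arguments, so that its complement needs no separate treatment.

The basic operation is a \emph{cut at $j$}, which replaces the law of the series by the product of the laws of $(X_t)_{t\le j}$ and $(X_t)_{t>j}$. A cut preserves each $\mu_t$. It also preserves (B1), because appending an independent variable to $\xi$ or to $\eta$ does not change $\alpha(\xi,\eta)$. Let $H$ be a sum of $L$ terms $g(X_J)$, with $g$ in a $(K,\kappa)$-tame family, and suppose that no $J$ meets the interval $(j,j+n)$. Expanding $H^q$ and applying \eqref{eq:tame} gives, for every integer $q\ge1$,
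\begin{equation}\label{eq:cut}
|\E H^q-\E^{\rm cut}H^q|\le(KL)^q\alpha(n)^\kappa .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:canon}]
Assume the theorem for all orders below $r$, for all $K,\kappa$, and for all laws satisfying (B1). A sum of order zero is a single term bounded by one. Condition \eqref{eq:adm} implies the same condition for every lower order. We use the closure properties in Lemma \ref{lem:closure}(a) without comment.

\medskip\noindent{\bf Step I: pinned sums.} Let $k<r$ and $S\subset[T]$. For each $k$-set $J$ disjoint from $S$, let $g_J$ be a function of $(x_t)_{t\in S\cup J}$ that is canonical in every $t\in J$. Suppose that $\{g_J\}$ is $(K,\kappa)$-tame. We claim that
\begin{equation}\label{eq:pin}
\Big\|\sum_Jg_J(X_{S\cup J})\Big\|_p\le CG^k,
\end{equation}
where $C$ may also depend on $|S|$.

We use induction on $k$, the case $k=0$ being trivial. By (B1), there is an integer $n\lesssim p\log T\le G$ with $(KT^k)^p(\gamma_1e^{-\gamma_2n})^\kappa\le1$. Let $W$ be the set of times outside $S$ at distance less than $n$ from $S$. Group the sets $J$ that meet $W$ by the first element $w$ of $J\cap W$. Each group is a sum of the same type, of order $k-1$, with $S\cup\{w\}$ in place of $S$. Together these groups contribute at most $2n|S|\cdot CG^{k-1}\lesssim G^k$.

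The remaining sum involves only $[T]\setminus W$. Make a cut between any two consecutive elements of this set of which exactly one lies in $S$. There are at most $2|S|$ such cuts, and by \eqref{eq:cut} each changes the $p$th moment by at most one. After the cuts, $X_S$ is independent of the other variables in the sum. Given $X_S$, the sum is canonical of order $k$, so the theorem for order $k$ applies. This proves \eqref{eq:pin}.

In particular, there is $C_1\ge1$ with the following property. If $1\le|S|\le r$ and $\mathcal J$ is any collection of $r$-sets containing $S$, then
\begin{equation}\label{eq:pin2}
\Big\|\sum_{J\in\mathcal J}h_J(X_J)\Big\|_p\le C_1G^{r-|S|}.
\end{equation}
This remains true after any number of cuts, and after multiplying the kernels by weights in $[0,1]$.

\medskip\noindent{\bf Step II: independent blocks.} Suppose that the series consists of independent consecutive blocks of length at most $\ell$, where $p\ell\le G$ and $\ell\lesssim\log^2T$. We show that $\|F\|_p\lesssim G^r$. Since $G\ge\sqrt T$, every fixed power of $\ell$ is $\lesssim G$.

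Consider the sets $J$ whose largest element lies in block $b$. Let $F_b^{(1)}$, $F_b^{(2)}$ and $F_b^{(3)}$ be the sums over those with exactly one, exactly two, and at least three elements in that block. Grouping by the $i$ largest elements of $J$ and using \eqref{eq:pin2}, we get
\begin{equation}\label{eq:blocks}
\|F_b^{(i)}\|_p\lesssim\ell^iG^{r-i},\qquad i=1,2,3.
\end{equation}
Hence $\sum_b\|F_b^{(3)}\|_p\lesssim T\ell^3G^{r-3}\lesssim G^r$.

Let $\E_b$ denote expectation given the blocks before $b$. For $s<t$ in block $b$, the sets $J$ ending with $s,t$ contribute to $\E_bF_b^{(2)}$ a canonical sum of order $r-2$, with kernels $\bar h_J(x):=\E h_J(x,X_s,X_t)$. This expectation would vanish if $X_s$ and $X_t$ were independent. So \eqref{eq:tame} with $m=1$ gives $|\bar h_J|\le\epsilon_{st}:=\min\{1,K\alpha(t-s)^\kappa\}$. By Lemma \ref{lem:closure}(b) and the theorem for order $r-2$, the contribution has norm $\lesssim\sqrt{\epsilon_{st}}\,G^{r-2}$. Summing over $s<t$,
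\[
\Big\|\sum_b\E_bF_b^{(2)}\Big\|_p\lesssim TG^{r-2}\le G^r .
\]

What is left of $F$ is the sum of the martingale differences $Y_b:=F_b^{(1)}+F_b^{(2)}-\E_bF_b^{(2)}$. We bound the two terms in Lemma \ref{lem:classical}(a). By \eqref{eq:blocks},
\[
p\big\|\max_b|Y_b|\big\|_p\lesssim p\ell T^{1/p}G^{r-1}\lesssim G^r .
\]
The last inequality follows from $p\ell\le G$ if $p\ge\log T$, and from $p\ell T^{1/4}\lesssim\sqrt T$ otherwise.

For the other term, write $F_b^{(1)}=\sum_tf_t$ according to the largest element $t$ of $J$. Given the earlier blocks, $f_t$ is a centered function of $X_t$, and block $b$ keeps its law. Lemma \ref{lem:classical}(b) and (B1) give $\E_b(F_b^{(1)})^2\lesssim\sum_t(\E_bf_t^4)^{1/2}$. Since $p\ge4$, Jensen's inequality and \eqref{eq:pin2} give $\|(\E_bf_t^4)^{1/2}\|_{p/2}\le\|f_t\|_p^2\lesssim G^{2r-2}$. Therefore
\[
p\Big\|\sum_b\E_bY_b^2\Big\|_{p/2}\lesssim pT\big(G^{2r-2}+\ell^4G^{2r-4}\big)\lesssim G^{2r}.
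\]
This completes Step II.

\medskip\noindent{\bf Step III: a random Cantor-like set.} We return to a general series. Let $C_2\ge1$ be a constant to be fixed in Step IV, depending only on $C_1,K,\kappa,\gamma_1,\gamma_2$. Let $c_0>0$ be small in terms of $C_2$ and $r$. We may assume that
\begin{equation}\label{eq:small}
\lambda\Lambda\log T\le c_0,\qquad\text{where }\lambda:=p/G .
\end{equation}
Indeed, if $G/c_0>T$, the theorem follows from $|F|\le T^r$. Otherwise we replace $G$ by $G/c_0$, which does not increase $\Lambda$.

Let $\ell=2^{i_0}$ be the least power of two that is at least $16rC_2\Lambda\log T$. By \eqref{eq:small}, $\ell$ meets the requirements of Step II. Put $i_1:=\lceil\log_2T\rceil$ and
\[
n_i:=\big\lceil C_2\Lambda(\lambda2^i+\log T)\big\rceil,\qquad i_0\le i\le i_1 .
\]
Draw $\omega$ uniformly from $[2^{i_1}]$. For each $i$ in this range and each integer $j\equiv\omega\pmod{2^i}$, delete the times $j+1,\ldots,j+n_i$. Let $Z_\omega\subset[T]$ be the set of surviving times. A given time is deleted with probability at most
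\[
\sum_{i=i_0}^{i_1}\frac{n_i}{2^i}\le2C_2\Lambda\lambda(i_1+1)+\frac{4C_2\Lambda\log T}\ell\le\frac1{2r}.
\]
Hence $\pi_J:=\P_\omega(J\subset Z_\omega)\ge1/2$ for every $J$, and
\[
F=2\,\E_\omega\sum_{J\subset Z_\omega}\frac{h_J(X_J)}{2\pi_J}.
\]
By Minkowski's inequality, it suffices to bound the inner sum for each fixed $\omega$. From now on we call that sum $F$.

\medskip\noindent{\bf Step IV: undoing the cuts.} The \emph{level} of $j$ is the largest $i\le i_1$ with $j\equiv\omega\pmod{2^i}$. Cut at every $j\in[T-1]$ of level at least $i_0$, in order of decreasing level. The final law consists of independent blocks of length at most $\ell$. By Step II, it satisfies $\E F^p\le\Gamma^p$, where $\Gamma=C_3G^r$ and $C_3\ge1$.

Let $\E'$ and $\E''$ be the expectations just before and just after one of these cuts. We claim that
\begin{equation}\label{eq:undo}
\E''F^p\le2\Gamma^p\quad\Longrightarrow\quad|\E'F^p-\E''F^p|\le\Gamma^p/T .
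\end{equation}
There are fewer than $T$ cuts. Undoing them one at a time therefore gives $\E F^p\le2\Gamma^p$ under the original law, which proves the theorem.

To prove \eqref{eq:undo}, let the cut be at $j$, of level $i$, and put $I:=(j-2^i,j+2^i]\cap[T]$. The earlier cuts have already separated $I$ from its complement. Thus, under both laws, $X_I$ is independent of $X_{I^c}$, and $X_{I^c}$ has the same distribution. Write $F=F_0+H$, where $H$ collects the sets $J$ that meet $I$. Put $a:=C_1\lambda2^{i+1}$. Grouping by the first element of $J\cap I$ and using \eqref{eq:pin2}, we have under both laws
\[
\|H\|_p\le C_12^{i+1}G^{r-1}\le a\Gamma/p .
\]
The law of $F_0$ is unaffected by the cut. So the hypothesis of \eqref{eq:undo} gives $\|F_0\|_p\le2^{1/p}(1+a/p)\Gamma$, and hence $\|F_0\|_p^{p-q}\le2e^a\Gamma^{p-q}$ for $0\le q\le p$. Now
\[
|\E'F^p-\E''F^p|\le\sum_{q=1}^p\Delta_q,\qquad
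\Delta_q:=\binom pq\big|\E'F_0^{p-q}H^q-\E''F_0^{p-q}H^q\big| .
\]

We bound $\Delta_q$ in two ways. H\"older's inequality gives
\begin{equation}\label{eq:high}
\Delta_q\le4e^a\Gamma^p\,\frac{a^q}{q!}.
\end{equation}
Alternatively, condition on $X_{I^c}$, which fixes $F_0$. The sum $H$ has $L\le2^{i+1}T^{r-1}$ terms, and none involves the times $j+1,\ldots,j+n_i$. Since $pL/\Gamma\le a(T/G)^{r-1}\le ae^\Lambda$, inequality \eqref{eq:cut} gives
\begin{equation}\label{eq:low}
\Delta_q\le2e^a\Gamma^p\,\frac{(Kae^\Lambda)^q}{q!}\,\alpha(n_i)^\kappa .
\end{equation}
Let $q_0:=4a+\log(8T)$. By \eqref{eq:high},
\[
\sum_{q>q_0}\Delta_q\le4\Gamma^pe^{a+ea-q_0}\le\frac{\Gamma^p}{2T}.
\]
By \eqref{eq:low},
\[
\sum_{q\le q_0}\Delta_q\le2\Gamma^p\exp(a+Ka+\Lambda q_0)\,\alpha(n_i)^\kappa .
\]
The exponent $a+Ka+\Lambda q_0$ is at most $\Lambda(\lambda2^i+\log T)$ times a constant depending only on $C_1$ and $K$. By (B1) and the definition of $n_i$, the last display is at most $\Gamma^p/(2T)$ once $C_2$ is large enough. This choice does not involve $C_3$, because we used only $\Gamma\ge G^r$. This proves \eqref{eq:undo}.
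\end{proof}

With the theorem established for all orders, \eqref{eq:pin} holds for every $k$, provided that \eqref{eq:adm} holds with $r=k$.

\subsection{Combining the terms}\label{sec:combine}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $0<x\le1$, put
\[
\psi_k(x):=\min\Big\{Tx^2,\ \frac{Tx}{\{1+(k-1)\log(1/x)\}\log T}\Big\}.
\]
The kernel $h_k/(2^kM)$ is canonical, and it is $(K,\kappa)$-tame by Lemma \ref{lem:closure}(a). If $\psi_k(x)\ge4$, apply Theorem \ref{thm:canon} with $G=Tx$ and the largest even $p\le\psi_k(x)$. Markov's inequality gives
\[
\P\big(|U_k(h_k)|\ge CMx^k\big)\le2\exp\{-\psi_k(x)/8\}.
\]
This is trivially true if $\psi_k(x)<4$.

For $j>k$, use this bound for $U_j(h_j)$ at the point $x^{k/j}$. We have $\psi_j(x^{k/j})\gtrsim\psi_1(x)\ge\psi_k(x)$, because $x^{k/j}/\log(e/x)\gtrsim x$. Hence
\[
\P\big(|R_k|\ge CMx^k\big)\le2r\exp\{-c\psi_k(x)\}.
\]
Dividing $x$ by a constant changes $\psi_k(x)$ by at most a constant factor, and the prefactor $2r$ can be replaced by $2$ after decreasing $c$. This gives \eqref{eq:main2}. Since $|R_1|\le2M$, the case $k=1$ gives \eqref{eq:main1}.
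\end{proof}

\subsection{From rectangles to the covariance inequality}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
Each $g\in\cH$ is the average of the functions $2\cdot\mathbf 1\{g>y\}-1$ over $y\in[-1,1]$. So we may assume that $g_i=2\cdot\mathbf 1_{E_i}-1$, where $E_i$ has the $\delta$-rectangle property. Let $P$ be the law of $(\xi,\eta)$, let $Q$ be the product of its two marginals, and let $f:=\prod_ig_i(\xi_i,\eta_i)$. We may assume that $\alpha:=\alpha(\xi,\eta)>0$. Put $\kappa:=\delta^2/4$ and $L:=4/\delta^2$.

We partition the state space of $(\xi,\eta)$ into labeled rectangles. A label $i$ will mean that the first $i-1$ factors of $f$ are constant on the rectangle. Start with the whole space, labeled $1$. Suppose that $R=A\times B$ has label $i\le m$ and $Q(R)\ge\alpha$. Apply the rectangle property to the law of $\xi_i$ given $\xi\in A$ and the law of $\eta_i$ given $\eta\in B$. This yields $A'\times B'\subset R$, of measure at least $\delta^2Q(R)$, on which the $i$th factor is constant. Replace $R$ by
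\[
A'\times B'\ \text{ with label }i+1,\qquad(A\setminus A')\times B\ \text{ and }\ A'\times(B\setminus B')\ \text{ with label }i .
\]
Each step raises the label or multiplies the measure by at most $1-\delta^2$. The procedure therefore ends after finitely many steps.

Give a rectangle $R$ with label $i$ the weight $Q(R)^{1-\kappa}L^{m+1-i}$. By concavity, the three new rectangles have total weight at most that of $R$ times
\[
\frac1L+2^\kappa(1-\delta^2)^{1-\kappa}\le\frac{\delta^2}4+e^{-\delta^2/2}\le1 .
\]
The total weight never increases, so the final partition satisfies
\[
\sum_RQ(R)^{1-\kappa}\le L^m .
\]

Call a final rectangle large if $Q(R)\ge\alpha$. Large rectangles have label $m+1$, so $f$ is constant on each. There are at most $L^m\alpha^{\kappa-1}$ of them, and $|P(R)-Q(R)|\le\alpha$ for every rectangle. Thus
\[
\sum_{R\text{ large}}|P(R)-Q(R)|\le L^m\alpha^\kappa .
\]
The union $O$ of the other rectangles has $Q(O)\le\alpha^\kappa\sum_RQ(R)^{1-\kappa}\le L^m\alpha^\kappa$. By the last display, $P(O)\le2L^m\alpha^\kappa$. Adding the three bounds gives $|\int f\,dP-\int f\,dQ|\le4L^m\alpha^\kappa\le(4L)^m\alpha^\kappa$.
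\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:smooth}}

Write $\alpha=\alpha(\xi,\eta)$.

(a) The product in \eqref{eq:tame} is a mixture, of total variation at most one, of products $f_1(\xi)f_2(\eta)$ with complex factors of modulus one. Apply Lemma \ref{lem:classical}(b) to the real and imaginary parts.

(b) The product equals $\langle\tilde u(\xi),\tilde v(\eta)\rangle$, where $\tilde u,\tilde v$ take values in the unit ball of a tensor power of the Hilbert space. Apply Lemma \ref{lem:classical}(c).

(c) Let $s\in(0,1]$ be a H\"older exponent of $g$. Write $g=\sum_{j\ge0}g^{(j)}$, where $g^{(j)}$ is constant on dyadic cubes of side $2^{-j}$ and $|g^{(j)}|\le C2^{-js}$, with $C$ depending on $g$. For $j_1+\cdots+j_m=n$, the product $\prod_ig^{(j_i)}(\xi_i,\eta_i)$ is constant on each of at most $2^{drn}$ rectangles. Its contribution to the left side of \eqref{eq:tame} is at most
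\[
C^m2^{-sn}\min\{2,2^{drn}\alpha\}\le2C^m2^{-sn/2}\alpha^{s/(2dr)}.
\]
Summing over $j_1,\ldots,j_m$ gives \eqref{eq:tame} with $\kappa=s/(2dr)$. \qed

\section{Proof of Proposition \ref{prop:counter}}

The kernel exploits singular joint laws, as do the counterexamples to the ergodic theorem for U-statistics in \cite{ABDGHW}. Let $\mu$ be the law of an infinite sequence of independent standard normal variables. Take $X_0,Z_1,Z_2,\ldots$ with law $\mu$ and $\rho_1,\rho_2,\ldots$ uniform on $\{1/2,1/3\}$, all independent, and set
\[
X_t:=\rho_tX_{t-1}+\sqrt{1-\rho_t^2}\,Z_t .
\]
The transition operator is the average of two Ornstein--Uhlenbeck operators. It is self-adjoint on $L^2(\mu)$ and has norm at most $1/2$ on centered functions. So the chain is stationary and reversible, and $\alpha(n)\le2^{-n}$.

Put $h(x,y):=\sign(a-b)$ if $n^{-1}\sum_{i\le n}x_iy_i$ converges to $2^{-a}3^{-b}$ for some integers $a,b\ge0$. Put $h(x,y):=0$ otherwise. Under $\mu^2$ the limit is zero, so $\theta(h)=0$. For $s<t$, the law of large numbers shows that the limit at $(X_s,X_t)$ is $\rho_{s+1}\cdots\rho_t$. Let $\varepsilon_t=1$ if $\rho_t=1/2$ and $\varepsilon_t=-1$ otherwise. Then, almost surely,
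\[
h(X_s,X_t)=\sign(\varepsilon_{s+1}+\cdots+\varepsilon_t).
\]
In particular $\E U_2(h)=0$. With $W:=\varepsilon_1+\cdots+\varepsilon_T$, Khintchine's inequality gives
\[
\E[h(X_s,X_t)W]=\E|\varepsilon_{s+1}+\cdots+\varepsilon_t|\ge\sqrt{(t-s)/2}\ge(t-s)/\sqrt{2T}.
\]
The average of $t-s$ over all pairs is $(T+1)/3$. Hence $\E[U_2(h)W]\ge\sqrt{T/18}$. Since $\E W^2=T$, the Cauchy--Schwarz inequality gives $\E U_2(h)^2\ge1/18$. \qed

\section{Proof of Theorem \ref{thm:unif}}

Take $M=1$, fix $k$, and put $F(\vartheta):=\sum_{|J|=k}(h_\vartheta)_k(X_J)$. Constants may depend on the family. We show that $\sup_\vartheta|F(\vartheta)|$ is nearly attained at a parameter computed from a bounded number of observations, and then apply \eqref{eq:pin}.

By Lemma \ref{lem:omin}(b), for each $0\le i<r$ there is a list of at most $T^C$ points $z\in(\R^d)^{r-i}$ over which the average of $h_\vartheta(x,z)$ is within $T^{-r}$ of $\int h_\vartheta(x,z)\mu^{r-i}(dz)$, uniformly in $\vartheta$ and $x$. For $i=r$, the list consists of the empty tuple. Let $W$ be the set of all points $(X_J,z,y)$, where $|J|=i\le k$, $z$ is in the $i$th list, and $y\in T^{-r}\mathbb Z\cap[-1,1]$. It is indexed by at most $T^C$ triples $(J,z,y)$.

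Suppose that $\vartheta$ and $\vartheta'$ give the same value of $\mathbf 1\{h_\vartheta(X_J,z)>y\}$ at every point of $W$. Then the partial integrals that make up $(h_\vartheta)_k(X_J)$ and $(h_{\vartheta'})_k(X_J)$ differ by at most $3T^{-r}$. Hence $|F(\vartheta)-F(\vartheta')|\le C$. By Lemma \ref{lem:omin}(c),
\[
\sup_\vartheta|F(\vartheta)|\le C+\max_{w_1,\ldots,w_b\in W}\big|F(\Phi(w_1,\ldots,w_b))\big|,
\]
where $b$ and the definable map $\Phi$ depend only on the family.

Fix the $b$ indexing triples. The parameter is then a function of $X_S$, for a fixed set $S$ with $|S|\le bk$. The function $(x,w_1,\ldots,w_b)\mapsto h_{\Phi(w_1,\ldots,w_b)}(x)$ is definable. By Theorem \ref{thm:rect} and Lemma \ref{lem:omin}(a), the functions obtained from it by reordering, identifying or fixing arguments form a tame family. Split $F(\Phi(w_1,\ldots,w_b))$ according to $J\cap S$. Each of the at most $2^{bk}$ parts is $2^k$ times a pinned sum of order at most $k$. By \eqref{eq:pin}, it has $L^p$ norm $\lesssim G^k$ whenever \eqref{eq:adm} holds with $r=k$.

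Markov's inequality and a union bound give $\P(\sup_\vartheta|F(\vartheta)|\ge CG^k)\le T^Ce^{-p}$. The argument of Section \ref{sec:combine} finishes the proof. \qed

\section{Auxiliary lemmas}\label{app:aux}

\begin{lemma}\label{lem:closure}
Let $\cH$ be $(K,\kappa)$-tame.
\begin{itemize}
\item[\rm(a)] The family remains $(K,\kappa)$-tame when enlarged by any of these operations: fixing some arguments; integrating some arguments against a probability measure; inserting dummy arguments; forming $\sum_ia_ig_i$ with $\sum_i|a_i|\le1$.
\item[\rm(b)] For $0<\epsilon\le1$, the family $\{g/\sqrt\epsilon:g\in\cH,\ |g|\le\epsilon\}$ is $(\sqrt{2K},\kappa/2)$-tame.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Appending constants to $\xi$ and $\eta$ does not change $\alpha(\xi,\eta)$, and dropping coordinates does not increase it. The difference in \eqref{eq:tame} is linear in each $g_i$.

(b) Before rescaling, the left side of \eqref{eq:tame} is at most both $2\epsilon^m$ and $K^m\alpha(\xi,\eta)^\kappa$. Take the geometric mean.
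\end{proof}

The remaining facts are quoted from the literature.

\begin{lemma}\label{lem:classical}
The following hold with an absolute constant $C$.
\begin{itemize}
\item[\rm(a)] {\rm(Pinelis \cite{Pinelis}.)} For martingale differences $Y_b$ with filtration $(\mathcal F_b)$ and $p\ge2$,
\[
\Big\|\sum_bY_b\Big\|_p\le C\sqrt p\,\Big\|\sum_b\E(Y_b^2\mid\mathcal F_{b-1})\Big\|_{p/2}^{1/2}+Cp\big\|\max_b|Y_b|\big\|_p .
\]
\item[\rm(b)] {\rm(Ibragimov and Davydov; see \cite{Davydov}.)} For real $\xi,\eta$, the quantity $|\mathrm{Cov}(\xi,\eta)|$ is at most $4\alpha(\xi,\eta)\|\xi\|_\infty\|\eta\|_\infty$, and at most $C\alpha(\xi,\eta)^{1/2}\|\xi\|_4\|\eta\|_4$.
\item[\rm(c)] {\rm(Dehling and Philipp \cite{DP}.)} For $\xi,\eta$ in the unit ball of a separable Hilbert space, $|\E\langle\xi,\eta\rangle-\langle\E\xi,\E\eta\rangle|\le10\alpha(\xi,\eta)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:omin}
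In an o-minimal expansion of the real field, the following hold.
\begin{itemize}
\item[\rm(a)] Every definable $E\subset\R^{d_1}\times\R^{d_2}$ has the $\delta$-rectangle property for some $\delta>0$.
\item[\rm(b)] Let $(u,z)\mapsto g_u(z)\in[-1,1]$ be definable. There is $C$ such that, for every Borel probability measure $\nu$ and every $n$, some points $z_1,\ldots,z_n$ satisfy $\sup_u|n^{-1}\sum_ig_u(z_i)-\int g_ud\nu|\le C/\sqrt n$.
\item[\rm(c)] For every definable $E\subset\Theta\times\R^n$ there are $b$ and a definable $\Phi:(\R^n)^b\to\Theta$ with the following property. For every $\vartheta\in\Theta$ and every finite $W\subset\R^n$ with $|W|\ge2$, there are $w_1,\ldots,w_b\in W$ such that $\vartheta$ and $\Phi(w_1,\ldots,w_b)$ are $E$-related to the same points of $W$.
\end{itemize}
\end{lemma}

Part (a) originates with Alon et al.\ \cite{APPRS} and Basu \cite{Basu}. Chernikov and Starchenko \cite{CS} prove it for generically stable measures in distal structures. O-minimal structures are distal, and Borel probability measures are generically stable in them \cite{HPS}. Part (b) is the uniform law of large numbers for VC classes, which include all definable families \cite[Chapter 5]{vdD}. Part (c) combines strong honest definitions \cite{CSi} with definable choice \cite[Chapter 6]{vdD}.

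\begin{thebibliography}{99}\small
\bibitem{ABDGHW} Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T. and Weiss, B. (1996). Strong laws for L- and U-statistics. \emph{Trans. Amer. Math. Soc.} 348.
\bibitem{APPRS} Alon, N., Pach, J., Pinchasi, R., Radoi\v{c}i\'c, R. and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A} 111.
\bibitem{AG} Arcones, M. A. and Gin\'e, E. (1993). Limit theorems for U-processes. \emph{Ann. Probab.} 21.
\bibitem{Basu} Basu, S. (2010). Combinatorial complexity in o-minimal geometry. \emph{Proc. London Math. Soc.} 100.
\bibitem{BV} Borisov, I. S. and Volodko, N. V. (2015). A note on exponential inequalities for the distribution tails of canonical von Mises' statistics of dependent observations. \emph{Statist. Probab. Lett.} 96.
\bibitem{Bradley} Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2.
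\bibitem{CSi} Chernikov, A. and Simon, P. (2015). Externally definable sets and dependent pairs II. \emph{Trans. Amer. Math. Soc.} 367.
\bibitem{CS} Chernikov, A. and Starchenko, S. (2018). Regularity lemma for distal structures. \emph{J. Eur. Math. Soc.} 20.
\bibitem{Davydov} Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.} 13.
\bibitem{DP} Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Ann. Probab.} 10.
\bibitem{DW} Dehling, H. and Wendler, M. (2010). Central limit theorem and the bootstrap for U-statistics of strongly mixing data. \emph{J. Multivariate Anal.} 101.
\bibitem{vdD} van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\bibitem{DHS} Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. \emph{Ann. Statist.} 48.
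\bibitem{DDL} Duchemin, Q., De Castro, Y. and Lacour, C. (2023). Concentration inequality for U-statistics of order two for uniformly ergodic Markov chains. \emph{Bernoulli} 29.
\bibitem{FGLNP} Fox, J., Gromov, M., Lafforgue, V., Naor, A. and Pach, J. (2012). Overlap properties of geometric expanders. \emph{J. Reine Angew. Math.} 671.
\bibitem{Han} Han, F. (2016). An exponential inequality for U-statistics under mixing conditions. arXiv:1609.06821.
\bibitem{H48} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19.
\bibitem{H63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\bibitem{HPS} Hrushovski, E., Pillay, A. and Simon, P. (2013). Generically stable and smooth measures in NIP theories. \emph{Trans. Amer. Math. Soc.} 365.
\bibitem{MPR} Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections} 5.
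\bibitem{Pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
\bibitem{SHW19} Shen, Y., Han, F. and Witten, D. (2019). Tail behavior of dependent V-statistics and its applications. arXiv preprint.
\bibitem{SHW} Shen, Y., Han, F. and Witten, D. (2020). Exponential inequalities for dependent V-statistics via random Fourier features. \emph{Electron. J. Probab.} 25.
\bibitem{Sherman} Sherman, R. P. (1994). Maximal inequalities for degenerate U-processes with applications to optimization estimators. \emph{Ann. Statist.} 22.
\bibitem{Wilkie} Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
\end{thebibliography}

\end{document}
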